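# TEMPORAL DIFFERENCE LEARNING: WHEN ITS SPEED SURVIVES FUNCTION APPROXIMATION AND HOW MANY HEADS IT TAKES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a delayed-reward task with horizon $T$, tabular temporal difference (TD) learning needs $T$ sweeps, whereas gradient descent (GD) needs order $T^2$. This advantage has been traced to the skew-symmetric part of TD's iteration matrix. Function approximation can erase that part, and we determine exactly how much of its benefit survives. For every finite Markov reward process, every positive sampling distribution and every prescription of where features may be nonzero, we give a formula for TD's worst-case stability margin over all features. On-policy, this margin determines the convergence time up to absolute constants. For architectures that route states to separate heads, we obtain a necessary and sufficient condition for off-policy convergence. We then solve the resulting design problem. With $k$ heads, the best on-policy guarantee is $\Theta(T+T^2/k^2)$ iterations. Under a distribution mismatch $\chi$, $\Theta(\sqrt T\log 2\chi)$ heads are necessary and sufficient for unmodified TD to converge at a rate of order $1/T$ with arbitrary normalized features. On episodes of fixed length, TD with $\sqrt T$ heads forgets its initial error in order $T^{3/2}$ sampled transitions. Both customary designs, a single head and one head per time step, can take order $T^2$.

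## 1 INTRODUCTION

TD learning (Sutton, 1988) is the standard method for value estimation in reinforcement learning. It can diverge, but it is usually preferred to GD on the Bellman error because it is much faster (Baird, 1995).

Anonymous (n.d.) proposed an explanation for this speed. TD's iteration matrix has a skew-symmetric part, and adding such a part to a positive-definite matrix can raise its smallest eigenvalue substantially. That work closes by asking for model architectures that control the skew-symmetric part and so deliver the speed-up consistently.

The difficulty is that both parts of the matrix depend on the features. Some features preserve the speed-up, while others, equally well-conditioned, remove it entirely. The usual convergence analysis cannot tell them apart, since it uses only the symmetric part. To answer the question, one has to know what an architecture guarantees for all the features it can hold.

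We make the following contributions:

- We compute this guarantee exactly, on-policy and off-policy. It is the best bound obtainable by reweighting the states with a weight that is constant on the support of every feature (Theorem 2 and Corollary 1).
- We find optimal architectures. For finite-horizon tasks we obtain the exact optimal rate with $k$ heads (Theorem 3). For general tasks we prove matching upper and lower bounds, which show that the required number of heads grows as the square root of the horizon (Theorems 4 and 5).

All proofs are in Appendix A.

## 2 BACKGROUND

**Tasks and Horizons** The state set is finite. The transition matrix $P$ is nonnegative with row sums at most 1. The missing mass is the probability of termination, which also represents discounting. We write $M=I-P$. A task has *horizon* $T$ if it admits a *clock*, meaning a function $h$ with

$$0\le h\le T,\qquad Mh\ge 1. \tag{1}$$

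The expected number of remaining steps is a clock. So are the constant $1/(1-\gamma)$ under a discount $\gamma$, and the time left when the state records a time limit.

**Sampling** States are drawn from a positive distribution $\mu$. Inner products $\langle\cdot,\cdot\rangle$, norms $\|\cdot\|$ and adjoints of operators on functions refer to $L^2(\mu)$. The Euclidean norm is $|\cdot|$. Sampling is *on-policy* if $\mu P\le\mu$, which covers stationary distributions and episodic visitation frequencies. It has *mismatch* $\chi$ if some measure $\nu$ with $\nu P\le\nu$ satisfies $1\le\nu/\mu\le\chi$.

**Temporal Difference Learning** Let $\phi=(\phi_1,\phi_2,\dots)$ be linearly independent features, set to zero after termination. For a transition $(s,r,s')$, TD performs the update

$$\theta\leftarrow\theta+\eta\,\big(r+\phi(s')^\top\theta-\phi(s)^\top\theta\big)\,\phi(s). \tag{2}$$

Put $H_{ij}=\langle\phi_i,M\phi_j\rangle$ and $C_{ij}=\langle\phi_i,\phi_j\rangle$. In full-batch training, the deviation $x_t=\theta_t-\theta^*$ from a fixed point obeys $x_{t+1}=(I-\eta H)x_t$. If the features are orthonormal with span $F$, then $H$ represents the compression $M_F=\Pi_FM|_F$, where $\Pi_F$ is the orthogonal projection. We write $M=A+B$, with $A$ symmetric and $B$ skew-symmetric.

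**Architectures** An *architecture* is a list of sets $U_1,\dots,U_k$ that cover the states. A nonempty set of features, and its span, are *admissible* if each feature vanishes outside one of these sets. The number and values of the features are unrestricted. If the sets are disjoint, we call them *heads*. Examples are one output layer per time step, piecewise polynomial models, and hard-routed mixtures of linear experts. A *weight* $W$ is a positive function that is constant on every $U_j$. It acts by multiplication.

**Why Function Approximation Can Erase the Speed-Up** The *delayed-reward chain* is $1\to2\to\dots\to T\to\text{terminal}$ with uniform $\mu$. Here $M=I-S$, where $S$ is the shift. Tabular TD with orthonormal features and $\eta=1$ terminates after $T$ sweeps. Testing $M$ on $h(s)=T+1-s$ gives

$$\sigma_{\min}(I-S)\le\sqrt3/T, \tag{3}$$

so the GD Hessian $M^*M$ has condition number at least $T^2/3$.

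Now aggregate each state $s$ with $T+1-s$. Reflection exchanges $S$ and $S^*$, so the compression of $B$ to the reflection-invariant functions is zero. TD is left with the eigenvalue $1-\cos\frac{\pi}{T+1}$ and becomes as slow as GD.

## 3 THE GUARANTEED SPEED OF TEMPORAL DIFFERENCE LEARNING

### 3.1 An Exact Solution for Two States

In orthonormal coordinates, a two-state task has

$$M=\begin{pmatrix}a&-p\\-q&d\end{pmatrix},\qquad p,q\ge0 .$$

The smallest real part of an eigenvalue of $M_F$, over all admissible $F$, is

$$\frac{a+d}{2}-\sqrt{\frac{(a-d)^2}{4}+g^2},\qquad g=\begin{cases}(p+q)/2&\text{for one head,}\\ \sqrt{pq}&\text{for two heads.}\end{cases} \tag{4}$$

With one head, the worst choice is a single feature equal to the lowest eigenvector of $A$, and $B$ has no effect. With two heads, the skew-symmetric part replaces an arithmetic mean by a geometric mean. It can make TD stable even when $A$ is indefinite.

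The geometric mean is the infimum of $(pe^w+qe^{-w})/2$ over $w$. The second case is therefore obtained by rescaling the heads, taking the symmetric part, and optimizing the scaling. We will show that this procedure is exact for every task and every partition.

### 3.2 From Eigenvalues to Convergence Times

All eigenvalues of $I-S$ equal 1, although the reward needs $T$ sweeps to cross the chain. To capture such delays, define for $\sigma\ge0$

$$R_\sigma(H)=\min\{\operatorname{Re}z:\sigma_{\min}(H-z)\le\sigma\},\qquad m(H)=\min_{\operatorname{Re}z\le0}\sigma_{\min}(H-z). \tag{5}$$

The *rate* $R_0$ is the smallest real part of an eigenvalue, and $R_\sigma$ is the left edge of the pseudospectrum (Trefethen & Embree, 2005). The *margin* $m$ is positive exactly when full-batch TD converges for small learning rates. Let $t_{1/2}$ be the first $t$ with $\|(I-\eta H)^t\|\le1/2$.

**Theorem 1:** Let sampling be on-policy and $m=m(H)>0$. Then:

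i.) For $0<\eta\le1/(2\lambda_{\max}(C))$,
$$\frac1{2\eta m}\le t_{1/2}\le\frac{28}{\eta m}.$$

ii.) Suppose $|\phi|^2\le d$ and $0<\eta\le1/(4d)$. Let $\varsigma^2$ be the mean squared norm of the update direction in (2) at $\theta^*$. With independently sampled transitions,
$$\mathbb E|x_t|^2\le2e^{-\eta mt/(4\pi)}|x_0|^2+16\pi\eta\varsigma^2/m.$$

The permitted learning rates do not depend on the horizon. On-policy, the imaginary parts created by $B$ therefore cost nothing in step size.

### 3.3 The Worst Case over All Features

Our main structural result eliminates the features from the problem.

**Theorem 2:** Fix any task, any positive $\mu$, any partition into heads and any $\sigma\ge0$. Then

$$\min_{F\text{ admissible}}R_\sigma(M_F)=\sup\big\{\alpha:\ WM+M^*W\succeq2\alpha W+\sigma(I+W^2)\text{ for some weight }W\big\}. \tag{6}$$

The minimum is attained with one nonnegative feature per head, at a real point $z$ in (5).

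We denote this value by $R^*_\sigma$. The left side is a nonconvex problem over subspaces of all dimensions. For fixed $\alpha$ and $\sigma$, a Schur complement turns the condition on the right into a linear matrix inequality in $k$ variables.

**Corollary 1:** For every architecture, including those with overlapping supports,

$$m^*:=\inf_{F\text{ admissible}}m(M_F)=\sup\big\{\sigma>0:\ WM+M^*W\succeq\sigma(I+W^2)\text{ for some weight }W\big\}, \tag{7}$$

where $\sup\emptyset=0$. All admissible features, orthonormal or not, satisfy $m(H)\ge m^*\lambda_{\min}(C)$.

**Corollary 2:** For a partition into heads, full-batch TD converges at sufficiently small learning rates for all admissible features if and only if $WM+M^*W\succ0$ for some weight $W$. If $R_0^*<0$, some admissible features make TD diverge at every learning rate.

**Corollary 3:** Suppose the undirected transition graph is connected, and let $x>0$ be the lowest eigenfunction of $A$. For a partition into heads, $R_0^*\ge\lambda_{\min}(A)$. The inequality is strict if and only if $\langle x\mathbf 1_U,Bx\rangle\ne0$ for some head $U$.

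### 3.4 Putting the Pieces Together

1. With one head, all weights are constant and $R_0^*=\lambda_{\min}(A)$. No gain from the skew-symmetric part holds for all features.
2. With several heads, a gain is guaranteed exactly when $B$ carries a net flow of the slowest mode of $A$ between heads. Equation (6) gives its size.
3. Overlapping supports must have equal weights. A single shared state thus makes two supports as vulnerable as their union, unless the features are further restricted.
4. GD has no such gain. Tabular features are admissible in every architecture, so its worst-case condition number on the chain is always at least $T^2/3$.

## 4 OPTIMAL ARCHITECTURES FOR TEMPORAL DIFFERENCE LEARNING

We now choose the heads. Theorem 2 is essential for the lower bounds, because it turns the absence of a good weight into the existence of bad features.

Call a task *layered* if its states form $T$ layers and each transition advances one layer or terminates. Every finite-horizon task takes this form once time is included in the state.

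**Theorem 3:** Let $b\ge1$, $k\le T$ and $N=\lceil T/k\rceil$. Then:

i.) For every layered task with $\mu P\le b^2\mu$, heads consisting of at most $N$ consecutive layers give
$$R_0^*\ge1-b\cos\frac{\pi}{N+1}. \tag{8}$$

ii.) On the chain with $\mu(s)\propto b^{-2s}$, every partition into $k$ heads satisfies the reverse inequality.

Equal blocks of time are thus exactly minimax optimal for the rate. The next result controls the full convergence time and allows arbitrary cycles and random episode lengths.

**Theorem 4:** Consider on-policy sampling and a clock $h$ with horizon $T$. Then:

i.) If $h$ varies by at most $\ell$ on each head, $1/m^*\le16\max(T,8\ell^2)$. In particular, dividing $[0,T]$ into $k$ equal bins and routing by $h$ gives
$$1/m^*\le128\,(T+T^2/k^2).$$

ii.) On the delayed-reward chain, every architecture with $k$ supports has
$$1/m^*\ge(T+T^2/k^2)/7.$$
For $k\le T/4$ heads, some admissible orthonormal features have $t_{1/2}\ge T^2/(40k^2)$ at every learning rate.

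iii.) For arbitrary features, choose centers $h_j\in[0,T]$, put $\psi_j=(h-h_j)\phi_j$, and let $\ell^2=\lambda_{\max}(\mathbb E_\mu\psi\psi^\top)/\lambda_{\min}(C)$. Then
$$m(H)\ge\frac{\lambda_{\min}(C)}{16\max(T,64\ell^2)}.$$

Features may therefore generalize across $\sqrt T$ time steps while retaining a convergence time of order $T$. Part iii) extends this to well-conditioned overlapping features such as splines. If $\|\phi_j\|\le1$, each $\phi_j$ is supported where $|h-h_j|\le L$, and at most $q$ features are active per state, then Cauchy–Schwarz gives $\ell^2\le qL^2/\lambda_{\min}(C)$.

Off-policy, the same mechanism prevents divergence.

**Theorem 5:** Let $T\ge2$ and $\chi\ge1$. Then:

i.) Every task with horizon $T$ and mismatch $\chi$ has a partition into at most $\lceil7\sqrt T\ln(2\chi)\rceil$ heads with $R_0^*\ge1/(10T)$.

ii.) Give each of these heads any nonempty closed convex function class, and let $\Pi$ be the least-squares fit under $\mu$. The iteration $v_{t+1}=\Pi\big(v_t+\frac15(r-Mv_t)\big)$, with expected reward $r$, has a unique fixed point $v_\infty$, and
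$$\|v_t-v_\infty\|^2\le3\chi\,e^{-t/(50T)}\|v_0-v_\infty\|^2 .$$

iii.) There is a task with discount $1-1/T$ and mismatch $\chi$ for which every partition into at most $\sqrt T\ln(\chi)/18$ heads has $R_0^*<0$.

By Theorem 3, the rate $1/(10T)$ requires order $\sqrt T$ heads even on-policy. Hence $\Theta(\sqrt T\log2\chi)$ heads are necessary and sufficient. The update itself uses no importance weights or gradient corrections. The routing in Theorem 5 does require approximate knowledge of $\nu/\mu$ and a clock, while the routing in Theorem 3 needs only the time step.

## 5 EXAMPLES

**Episodes of Fixed Length** Consider on-policy sampling from episodes of length $T$, divided into $k$ equal blocks of length $N$. Let the features of each head be orthonormal under the distribution conditioned on its block, with $|\phi|^2\le d$. Then $C=I/k$. By Corollary 1 and Theorems 1 and 4, sampled TD with $\eta=1/(4d)$ reduces the contribution of its initial error by a constant factor within

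$$O\big(d\,(kT+T^2/k)\big) \tag{9}$$

transitions.

Both terms occur on the chain with $d=2$. Block indicators give $H=(I-S)/T$ in dimension $k$, so $m(H)\le\sqrt3/(kT)$. One normalized sine arch $\sin\frac{\pi j}{N+1}$ per block gives a triangular $H$ with diagonal $\frac1k(1-\cos\frac\pi{N+1})\le\pi^2k/(2T^2)$. The expected iterate follows the full-batch recursion, so Theorem 1 i) shows that (9) is tight at this learning rate. The worst case is of order $T^2$ for both $k=1$ and $k=T$, and of order $T^{3/2}$ for $k=\sqrt T$.

**Exploratory Data** Suppose we estimate the action values of a deterministic policy in a layered task, using data that follow the policy with probability at least $1-\varepsilon$ at each step. On the visited state-action pairs, $\mu P\le\mu/(1-\varepsilon)$. By Theorem 3, blocks of $N$ steps are stable for all features whenever

$$N+1<\pi/\arcsin\sqrt\varepsilon .$$

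The threshold is attained on a chain where the exploratory action ends the episode. For $T=1000$ and $\varepsilon=0.01$, 34 heads suffice for every task and all features. With 33 heads, every routing on this chain admits divergent features.

## 6 RELATED WORK

The classical convergence proofs for on-policy TD show that the symmetric part is positive-definite (Sutton, 1988; Tsitsiklis & Van Roy, 1997). In finite-time analyses, the horizon typically enters through the discount or the symmetric part (Bhandari et al., 2018; Liu & Olshevsky, 2021; Kobeissi & Berthier, 2026; Lee & Orabona, 2026). Lamperski (2026) treats non-reversible chains through a spectral gap. On the undiscounted chain, the symmetric part certifies a time of order $T^2$ even for tabular TD. Schoknecht & Merke (2003) compare the asymptotic rates of tabular TD and GD. Anonymous (n.d.), the closest work, studies skew-symmetric perturbations of a general positive-definite matrix without relating their effect to an architecture.

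Known routes to off-policy stability include averaging approximators (Gordon, 1995), diagonally dominant kernels (Achiam et al., 2019) and features adapted to the dynamics (Ghosh & Bellemare, 2020). Others change the sampling weights (Kolter, 2011; Sutton et al., 2016; van der Laan & Kallus, 2026). Our weights are related to these, but appear only in the analysis. De Asis et al. (2020) stabilize TD by keeping a separate value function for each horizon. Our results quantify how much parameter sharing across time is safe.

Several of our tools have earlier sources. The passage from margin to decay in Theorem 1 is the cutoff argument behind quantitative Gearhart–Prüss theorems (Helffer & Sjöstrand, 2010; Wei, 2021). For singleton heads, Theorem 2 reduces to forms of the Donsker–Varadhan formula (1975) and the bounded real lemma for positive systems (Tanaka & Langbort, 2011). Block-scalar Lyapunov matrices are a known sufficient condition for stability (Hershkowitz & Mashal, 1998). The closest exactness result we know is that of Colombino & Smith (2016), for norm-bounded structured perturbations of positive systems. Theorem 2 concerns orthogonal compressions instead. The estimate in Theorem 3 i) is an elementary case of an inequality of Haagerup & de la Harpe (1992). Lemma 2 combines the standard ground-state transform with the idea of weighted energy estimates for transport equations (Johnson et al., 1984). To our knowledge, the exact formulas for general architectures and the optimal head counts are new.

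## 7 CONCLUSION

The skew-symmetric part of TD yields a guaranteed gain exactly to the extent that the architecture allows states to be weighted separately. Order $\sqrt T$ heads recover the worst-case speed of tabular TD, and a further factor logarithmic in the mismatch rules out off-policy divergence.

Our lower bounds concern the worst admissible features, and particular features can do better. The sampled bound assumes independent on-policy transitions. Nonconvex feature learning and control remain open, since the argument uses a fixed policy and a fixed convex class in each head.

## REFERENCES

J. Achiam, E. Knight, and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.

Anonymous. Temporal difference learning: Why it can be fast and how it will be faster. Manuscript, n.d.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

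J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

M. Colombino and R. Smith. A convex characterization of robust stability for positive and positively dominated linear systems. *IEEE Trans. Automat. Control*, 2016.

K. De Asis, A. Chan, S. Pitis, R. Sutton, and D. Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. *AAAI*, 2020.

M. Donsker and S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *PNAS*, 1975.

D. Ghosh and M. Bellemare. Representations for stable off-policy reinforcement learning. *ICML*, 2020.

G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. AMS*, 1992.

B. Helffer and J. Sjöstrand. From resolvent bounds to semigroup bounds. Preprint, 2010.

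D. Hershkowitz and N. Mashal. $P^\alpha$-matrices and Lyapunov scalar stability. *Electron. J. Linear Algebra*, 1998.

C. Johnson, U. Nävert, and J. Pitkäranta. Finite element methods for linear hyperbolic problems. *Comput. Methods Appl. Mech. Engrg.*, 1984.

Z. Kobeissi and É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.

J. Z. Kolter. The fixed points of off-policy TD. *NeurIPS*, 2011.

A. Lamperski. Bounds on spectral gaps for non-reversible Markov chains with applications to temporal difference learning. arXiv:2606.07839, 2026.

W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981, 2026.

R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.

R. Schoknecht and A. Merke. TD(0) converges provably faster than the residual gradient algorithm. *ICML*, 2003.

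R. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.

R. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 2016.

T. Tanaka and C. Langbort. The bounded real lemma for internally positive systems and H-infinity structured static state feedback. *IEEE Trans. Automat. Control*, 2011.

L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.

L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026.

D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.*, 2021.

## A MATHEMATICAL PROOFS

### A.1 Theorem 1

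**Basic Estimates** Let $v=\phi^\top x$. On-policy, $\mathbb Ev(s')^2\le\mathbb Ev(s)^2$, and hence

$$\|Mv\|^2\le\mathbb E\big(v(s)-v(s')\big)^2\le2x^\top Hx,\qquad |Hx|^2\le2\lambda_{\max}(C)\,x^\top Hx. \tag{10}$$

In particular, $|e^{-tH}x|$ is nonincreasing in $t$.

Let $y(t)=\sin(\pi t/\tau)e^{-tH}x$ on $[0,\tau]$, and zero elsewhere. On that interval, $y'+Hy=(\pi/\tau)\cos(\pi t/\tau)e^{-tH}x$. Plancherel's theorem gives $m\|y\|_{L^2}\le\|y'+Hy\|_{L^2}$. Monotonicity then yields $m|e^{-\tau H}x|\le(\pi/\tau)|x|$.

It follows that $X=\int_0^\infty e^{-tH^\top}e^{-tH}dt$ satisfies $H^\top X+XH=I$ and

$$\|X\|\le\int_0^\infty\min\big(1,\pi^2/(mt)^2\big)\,dt=2\pi/m=:L.$$

Put $V(x)=x^\top(X+LI)x$, so that $L|x|^2\le V(x)\le2L|x|^2$. For any random vector $g$ with mean $Hx$,

$$\mathbb EV(x-\eta g)\le V(x)-\eta|x|^2-2\eta L\,x^\top Hx+2L\eta^2\,\mathbb E|g|^2. \tag{11}$$

**Part i)** For $g=Hx$, the last two terms in (11) have a nonpositive sum by (10). Thus $|x_t|^2\le2e^{-\eta mt/(4\pi)}|x_0|^2$. Since $\eta m\le\eta\|H\|\le1$, we get $t_{1/2}\le\lceil4\pi\ln8/(\eta m)\rceil\le28/(\eta m)$.

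Equation (10) also gives $\|I-\eta H\|\le1$, so $\sum_{j\ge0}\|(I-\eta H)^j\|\le2t_{1/2}$. For $\operatorname{Re}z\le0$,

$$(H-z)^{-1}=\eta\sum_{j\ge0}(1-\eta z)^{-j-1}(I-\eta H)^j .$$

As $|1-\eta z|\ge1$, this proves $1/m\le2\eta t_{1/2}$.

**Part ii)** The sampled direction satisfies $\mathbb E|g|^2\le4d\,x^\top Hx+2\varsigma^2$ by (10). For $\eta\le1/(4d)$, equation (11) becomes

$$\mathbb EV(x_{t+1})\le\big(1-\eta/(2L)\big)\,\mathbb EV(x_t)+4L\eta^2\varsigma^2.$$

Iterating and dividing by $L$ proves the claim. ∎

### A.2 Theorem 2

We use the orthonormal basis $\mathbf 1_s/\sqrt{\mu(s)}$. In this basis $M$ has nonpositive off-diagonal entries, adjoints are transposes, and weights are diagonal. A subscript $a$ restricts an inner product or norm to head $a$. Let $\alpha^*$ be the right side of (6).

**Every Weight Gives a Lower Bound** Suppose $(W,\alpha)$ satisfies the inequality in (6). Let $v\ne0$ lie in the complexification of an admissible $F$, with $\|(M_F-z)v\|\le\sigma\|v\|$. Since $W$ maps $F$ into itself,

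$$\operatorname{Re}\langle Wv,(M-z)v\rangle\le\sigma\|Wv\|\|v\|\le\tfrac\sigma2\big(\|v\|^2+\|Wv\|^2\big).$$

By (6), the left side is at least $(\alpha-\operatorname{Re}z)\langle Wv,v\rangle+\frac\sigma2(\|v\|^2+\|Wv\|^2)$. Hence $\operatorname{Re}z\ge\alpha$, and $R_\sigma(M_F)\ge\alpha^*$.

**An Optimal Weight Exists** Write $W=e^{2w}$ and define

$$Q(w)=\tfrac12\big(e^wMe^{-w}+e^{-w}M^\top e^w\big)-\sigma\cosh(2w),\qquad\Lambda(w)=\lambda_{\min}(Q(w)).$$

Multiplying the inequality in (6) on both sides by $e^{-w}$ shows that $\alpha^*=\sup_w\Lambda(w)$.

Assume first that all off-diagonal entries of $M$ are strictly negative. Testing $Q(w)$ on the sum of two basis vectors shows that $\Lambda\to-\infty$ as $\max w-\min w\to\infty$. If $\sigma=0$, then $\Lambda$ is unchanged by adding a constant to $w$. If $\sigma>0$, testing on one basis vector shows that $\Lambda\to-\infty$ as $\max|w|\to\infty$. In both cases a maximizer $w$ exists.

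**The Optimal Weight Produces the Worst Features** By the Perron–Frobenius theorem, the lowest eigenvalue of $Q(w)$ is simple and has a positive unit eigenvector $x$. Let $F$ be spanned by the restrictions of $x$ to the heads. Both $v=e^{-w}x$ and $y=e^wx$ lie in $F$.

Pairing $Q(w)x=\alpha^*x$ with $x$ on head $a$ gives

$$\langle y,Mv\rangle_a+\langle v,M^\top y\rangle_a-\sigma\big(\|y\|_a^2+\|v\|_a^2\big)=2\alpha^*\langle y,v\rangle_a. \tag{12}$$

A simple eigenvalue is differentiable, with $\partial\Lambda/\partial w_a=x^\top(\partial Q/\partial w_a)x$. At the maximizer this derivative vanishes:

$$\langle y,Mv\rangle_a-\langle v,M^\top y\rangle_a-\sigma\big(\|y\|_a^2-\|v\|_a^2\big)=0. \tag{13}$$

Adding (12) and (13) gives $\langle y,(M-\alpha^*)v-\sigma y\rangle_a=0$ for every $a$. The restrictions of $y$ span $F$, so

$$(M_F-\alpha^*)v=\sigma y .$$

Summing (13) over the heads gives $\sigma\|y\|^2=\sigma\|v\|^2$. Therefore $\sigma_{\min}(M_F-\alpha^*)\le\sigma$, as required.

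**Removing Strict Negativity** For general $M$, apply the preceding construction to $M_\epsilon=M-\epsilon J$, where $J$ is the all-ones matrix. The lowest eigenvalue of $Q(w)$ is attained on a nonnegative vector, so this perturbation cannot increase $\Lambda(w)$. We obtain real numbers $z_\epsilon\le\alpha^*$ and spaces $F_\epsilon$, each with one nonnegative unit feature per head, such that $\sigma_{\min}((M_\epsilon)_{F_\epsilon}-z_\epsilon)\le\sigma$.

We have $|z_\epsilon|\le\|M_\epsilon\|+\sigma$, so both $z_\epsilon$ and the features converge along a subsequence as $\epsilon\to0$. The limits satisfy $z\le\alpha^*$ and $\sigma_{\min}(M_F-z)\le\sigma$. The lower bound forces $z=\alpha^*$. ∎

### A.3 Corollaries 1 to 3

**Corollary 1, Lower Bounds** Let $(W,\sigma)$ satisfy the inequality in (7). Let $W'$ be the diagonal matrix whose $j$-th entry is the value of $W$ on the support of $\phi_j$. Then $W\phi^\top x=\phi^\top W'x$. For complex $x$ and $\operatorname{Re}z\le0$,

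$$2\operatorname{Re}\,(W'x)^*(H-z)x\ge\sigma\lambda_{\min}(C)\big(|x|^2+|W'x|^2\big)\ge2\sigma\lambda_{\min}(C)\,|x||W'x|.$$

Cauchy–Schwarz gives $m(H)\ge\sigma\lambda_{\min}(C)$. The same calculation with $W|_F$ in place of $W'$ gives $m(M_F)\ge\sigma$.

**Corollary 1, Equality for Heads** If $0<\sigma<m^*$, then $R_\sigma(M_F)>0$ for every admissible $F$. The minimum in Theorem 2 is attained, so $R_\sigma^*>0$. Hence some weight satisfies the inequality in (7).

**Corollary 1, Equality for Overlapping Supports** Merge the supports in each connected component of their intersection graph. This produces heads with the same set of weights. Let $m'$ be their worst-case margin, which is attained by compactness. Then $R^*_{m'}\le0$ for these heads. Theorem 2 supplies a space $F$, a real $z\le0$ and a real unit vector $v\in F$ with $\|(M_F-z)v\|\le m'$. Let $\rho$ be the component of $(M-z)v$ orthogonal to $F$. Then

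$$\langle v,\rho\rangle_a=0\ \text{ for every head }a,\qquad\|(M-z)v-\rho\|\le m'\|v\|. \tag{14}$$

On each head where $\rho\ne0$, perturb $\rho$ to have no zero entries, and project the restriction of $v$ onto its orthogonal complement. For small perturbations, (14) holds with $m'+\epsilon$ in place of $m'$.

Split $v=\sum_jv_j$ with $v_j$ supported in $U_j$. In each head where $\rho\neq 0$, take a rooted spanning tree of the intersection graph and work from the leaves to the root. At a non-root vertex $j$, choose a state $s$ shared with its parent. Transfer a multiple of $\mathbf 1_s$ from $v_j$ to the parent so that $\langle v_j,\rho\rangle=0$. By (14), the root then has this property too. On heads where $\rho=0$, it holds automatically.

The span $F'$ of the $v_j$ is admissible for the original supports, contains $v$, and is orthogonal to $\rho$. Thus $m(M_{F'})\le m'+\epsilon$, and $\epsilon$ is arbitrary.

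**Corollary 2** A weight with $WM+M^*W\succ0$ gives $m^*>0$, and hence $m(H)>0$ for all admissible features. If there is no such weight, then $R_0^*\le0$. Theorem 2 gives orthonormal features with the real eigenvalue $R_0^*$, so $I-\eta H$ has the eigenvalue $1-\eta R_0^*\ge1$. This exceeds 1 when $R_0^*<0$.

**Corollary 3** For $\sigma=0$ we have $\Lambda(0)=\lambda_{\min}(A)$, and this eigenvalue is simple. By the calculation in (13), $\partial\Lambda/\partial w_a=2\langle x,Bx\rangle_a$ at $w=0$. If one of these derivatives is nonzero, then $R_0^*>\Lambda(0)$. If all vanish, $Bx$ is orthogonal to the span $F$ of the restrictions of $x$, and $M_Fx=\lambda_{\min}(A)x$. ∎

### A.4 Theorem 3

**Part i)** Jensen's inequality gives $\|Pv\|^2\le\sum_s(\mu P)(s)|v(s)|^2\le b^2\|v\|^2$. The matrix $M_F$ is block triangular over the heads, so it suffices to consider one diagonal block. For a complex unit vector $v$ in one head, with layer components $v_1,\dots,v_N$,

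$$|\langle v,Pv\rangle|\le b\sum_{j<N}\|v_j\|\|v_{j+1}\|\le b\cos\frac\pi{N+1}.$$

The last step uses the largest eigenvalue $2\cos\frac\pi{N+1}$ of $S+S^\top$ in dimension $N$. This proves (8).

**Part ii)** In orthonormal coordinates, $M=I-bS$. Some head contains at least $N$ states, so the claim follows from the next lemma.

**Lemma 1:** Let $M=I-bS$ in orthonormal coordinates, with $b>0$. If some head contains $N$ states, not necessarily consecutive, then $R_0^*\le1-b\cos\frac\pi{N+1}$.

*Proof:* Let $\alpha<R_0^*$ and $\beta=2(1-\alpha)/b$. It suffices to show $\beta>2\cos\frac\pi{N+1}$, so we may assume $\beta<2$. By Theorem 2, some weight makes $\beta W-WS-S^\top W$ positive-definite. This matrix is tridiagonal, with diagonal entries $\beta W_s$ and entries $-W_s$ in position $(s,s+1)$. Its pivots in Gaussian elimination are $\beta W_s-y_{s-1}>0$, where

$$y_0=0,\qquad\frac{y_s}{W_s}=\frac1{\beta-y_{s-1}/W_s}.$$

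Since $r(\beta-r)\le1$ for $r\ge0$, the sequence $y_s$ is nondecreasing, whatever the weights are.

Let $s_1<\dots<s_N$ lie in one head, with common weight $\omega$. Define $r_0=0$ and $r_j=1/(\beta-r_{j-1})$. We show by induction that $\beta-r_{j-1}>0$ and $y_{s_j}/\omega\ge r_j$. Monotonicity and the previous step give $y_{s_j-1}/\omega\ge r_{j-1}$. Hence

$$\beta-r_{j-1}\ge\beta-y_{s_j-1}/\omega>0,$$

and taking reciprocals completes the step.

The numbers $\beta-r_{j-1}$ are the pivots of $\beta I-S-S^\top$ in dimension $N$. That matrix is therefore positive-definite, which means $\beta>2\cos\frac\pi{N+1}$. ∎

### A.5 Theorems 4 and 5

Both upper bounds use the fact that the weight obtained from a clock tolerates relative errors of order $1/\sqrt T$. A subscript $\nu$ refers to $L^2(\nu)$.

**Lemma 2:** Let $\nu P\le\nu$, $c>0$ and $u=c+h$. For a real function $v$, put $g=v/u$. If $\|\sqrt u\,(\tilde g-g)\|_\nu\le\frac14\|g\|_\nu$, then

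$$\langle\tilde g,Mv\rangle_\nu\ge\tfrac14\max\big(\|g\|_\nu^2,\ \|Mv/\sqrt u\|_\nu^2\big).$$

*Proof:* By (1), $Mu\ge1$. Define

$$e(s)=g(s)^2\,Mu(s)+\sum_{s'}P(s,s')u(s')\big(g(s)-g(s')\big)^2,\qquad E=\sum_s\nu(s)e(s).$$

Then $E\ge\|g\|_\nu^2$. We also have

$$Mv(s)=g(s)\,Mu(s)+\sum_{s'}P(s,s')u(s')\big(g(s)-g(s')\big).$$

Cauchy–Schwarz and $Mu+Pu=u$ give $(Mv)^2\le ue$, so $E\ge\|Mv/\sqrt u\|_\nu^2$. Expanding the two displays gives $2g\,Mv-e=M(ug^2)$. The right side has a nonnegative $\nu$-integral because $\nu P\le\nu$. Therefore

$$\langle\tilde g,Mv\rangle_\nu\ge\tfrac12E-\|\sqrt u\,(\tilde g-g)\|_\nu\,\|Mv/\sqrt u\|_\nu\ge\tfrac14E.\qquad∎$$

**Theorem 4 i)** Take $\nu=\mu$ and $c=\max(T,8\ell^2)$, so that $c\le u\le2c$. On head $a$, let $h_a$ be the midpoint of the range of $h$, and set $W=c/(c+h_a)\le1$. For $\tilde g=Wv/c$,

$$\sqrt u\,|\tilde g-g|=\sqrt u\,\frac{|h-h_a|}{c+h_a}|g|\le\frac{\ell}{\sqrt{2c}}|g|\le\tfrac14|g|.$$

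Lemma 2 yields

$$2\langle Wv,Mv\rangle\ge\frac{\|v\|^2}{8c}\ge\frac{\|v\|^2+\|Wv\|^2}{16c}.$$

By Corollary 1, $m^*\ge1/(16c)$.

**Theorem 4 ii)** By Corollary 1, we may merge overlapping supports, which leaves at most $k$ heads. Tabular features and (3) give $m^*\le\sqrt3/T$. Since $R_0^*\ge\lambda_{\min}(A)>0$ is a real eigenvalue of some $M_F$, Lemma 1 gives

$$m^*\le R_0^*\le\pi^2k^2/(2T^2).$$

The first claim follows from $\sqrt3+\pi^2/2<7$.

For the second claim, let $M_Fv=R_0^*v$ with $v\neq0$, and put $\rho=(M-R_0^*)v$. Let $F'$ be the orthogonal complement of the restrictions of $\rho$ to the heads. This space is admissible, contains $v$, and satisfies $M_{F'}v=R_0^*v$. Its codimension is at most $k$, and $\|M\|\le2$, so $\operatorname{tr}M_{F'}\ge T-2k\ge T/2$. Some eigenvalue thus has real part at least $1/2$, and a finite halving time requires $\eta<4$. The slow eigenvalue then forces

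$$t_{1/2}\ge\frac1{2\eta R_0^*}\ge\frac{T^2}{40k^2}.$$

**Theorem 4 iii)** Put $\lambda=\lambda_{\min}(C)$, $c=\max(T,64\ell^2)$ and $W'=\operatorname{diag}(1/(c+h_j))$. For real $x$, let $v=\phi^\top x$ and $\tilde g=\phi^\top W'x$. Then $\tilde g-g=\psi^\top W'x/u$ and $\|g\|\ge\sqrt\lambda|x|/(2c)$. Consequently,

$$\|\sqrt u\,(\tilde g-g)\|\le\ell\sqrt\lambda\,|x|\,c^{-3/2}\le\tfrac14\|g\|.$$

Lemma 2 gives $x^\top W'Hx\ge\lambda|x|^2/(16c^2)$. Applying this to real and imaginary parts gives the same lower bound for $\operatorname{Re}\,(W'x)^*(H-z)x$ when $x$ is complex and $\operatorname{Re}z\le0$. Since $|W'x|\le|x|/c$, we obtain $m(H)\ge\lambda/(16c)$. ∎

**Theorem 5 i)** Take $u=T+h$, $q=\nu/(\mu u)$ and $\delta=1/(4\sqrt{2T})$. The function $q$ varies by a factor of at most $2\chi$, and $1/\ln(1+\delta)\le1+1/\delta\le7\sqrt T$. Its range is therefore covered by $\lceil7\sqrt T\ln(2\chi)\rceil$ intervals whose endpoints have ratio $1+\delta$.

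Route each state to an interval containing its value of $q$, and let $W$ be the right endpoint. Then $q\le W\le(1+\delta)q$, so $\tilde g=(W/q)g$ satisfies the hypothesis of Lemma 2. Moreover, $\langle\tilde g,Mv\rangle_\nu=\langle Wv,Mv\rangle$. Writing $\|v\|_W^2=\langle Wv,v\rangle$, we obtain

$$\|v\|_W^2\le\tfrac52T\|g\|_\nu^2\le10T\langle Wv,Mv\rangle,\qquad\|Mv\|_W^2\le\tfrac54\|Mv/\sqrt u\|_\nu^2\le5\langle Wv,Mv\rangle. \tag{15}$$

The first inequality and Theorem 2 give $R_0^*\ge1/(10T)$.

**Theorem 5 ii)** By (15),

$$\|v-\tfrac15Mv\|_W^2\le\|v\|_W^2-\tfrac15\langle Wv,Mv\rangle\le\Big(1-\frac1{50T}\Big)\|v\|_W^2.$$

The fit $\Pi$ acts separately and nonexpansively on each head. Since $W$ is constant on heads, $\Pi$ is nonexpansive in $\|\cdot\|_W$. The iteration is thus a contraction in that norm. The claim follows from $\max W/\min W\le2\chi(1+\delta)\le3\chi$.

**Theorem 5 iii)** Let $\gamma=1-1/T$ and $n=1+\lfloor T\ln(\chi)/8\rfloor$. Take a chain of $n$ states with $P=\gamma S$ and $\mu(s)\propto\gamma^{4s}$. The constant $T$ is a clock. A constant measure $\nu$ satisfies $\nu P\le\nu$, and $\ln(1/\gamma)\le2/T$ gives $\gamma^{-4(n-1)}\le\chi$. The mismatch is therefore as required.

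In orthonormal coordinates, $M=I-\gamma^{-1}S$. Suppose $R_0^*\ge0$, and let $N$ be the size of the largest head. Lemma 1 gives $\cos\frac\pi{N+1}\le\gamma$. Since $\cos t\ge1-t^2/2$, this implies $N+1\le\pi\sqrt{T/2}$. The number of heads must then satisfy

$$k\ge\frac nN>\frac{\sqrt{2T}\,\ln\chi}{8\pi}\ge\frac{\sqrt T\ln\chi}{18}.\qquad∎$$
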